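# Minimax rates of robust estimation for partially linear models with large-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the minimax rate for the coefficients of a partially linear model when a fraction $\epsilon$ of the $n$ observations are outliers. The coefficient vector is bounded and $k$-sparse in $\mathbb R^p$. The errors are independent of the covariates and need no moments. The baseline function has smoothness $s>0$ in $d$ variables, whose density is bounded above and below and is $s$-smooth if $s>1$. The linear covariates satisfy second-moment and nondegeneracy conditions, and their conditional law has smoothness $r\in[0,1]$. With $\alpha=s+r$ and $D=k\log(ep/k)\le n$, the rate under adversarial outliers is
$$\sqrt{D/n}+\epsilon+(D/n^2)^{\alpha/(2\alpha+d)}+(\epsilon/n)^{\alpha/(\alpha+d)}.$$
Hence the rate of the linear model is attainable exactly when it is at least of order $n^{-\alpha/d}$. The last term disappears for independent outliers with a bounded design density. Under Huber's general contamination it persists with $\epsilon/\log n$ in place of $\epsilon$; we prove this up to constants outside a narrow range of $D$, and up to a logarithmic factor inside it.

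**Keywords** partially linear models, contamination, curse of dimensionality, minimax rate, sparsity

**MSC(2020)** 62F35, 62G35, 62C20

## 1 Introduction

Suppose that a response $Y$ depends on covariates $x\in\mathbb R^p$ and $z\in[0,1]^d$ through
$$Y=\beta^\top x+\nu(z)+\xi, \tag{1.1}$$
where $\nu$ is an unknown baseline function and the error $\xi$ is independent of $(x,z)$. The vector $\beta$ has at most $k$ nonzero coordinates. Both $k=p$ and $p>n$ are allowed, and $D=k\log(ep/k)$ measures the size of the linear component.

For fixed $p$, partial residuals give root-$n$ estimates when $\nu$ and $E(x|z)$ are smooth enough [18, 20]. Zhu et al. [26] combined partial residuals with a robust loss and obtained the rate $\sqrt{p/n}$, as if $\nu$ were known, for $p=o(\sqrt n)$. Their bandwidth conditions force $d\le3$. They closed with two questions: what happens when $p>n$, and what happens when the dimension of $z$ is large?

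These questions have mostly been studied separately. For sparse models, [14] and [25] recovered the rate of linear regression under smoothness conditions, and [9] derived upper bounds for penalized pairwise differences. For a scalar $x$ and large $d$, Robins et al. [16, 17] found the rate $n^{-1/2}+n^{-2\alpha/(2\alpha+d)}$ for the closely related expected conditional covariance. Here $\alpha$ is the total smoothness of the two nuisance regressions, and the design density is sufficiently smooth. Recent minimax results with black-box nuisance estimates are in [8, 11].

In linear regression, a fraction $\epsilon$ of outliers in the sense of Huber [12] gives the rate $\sqrt{D/n}+\epsilon$ [7]; see [13] for adversarial outliers. This agrees with the pattern in [2, 3], where contamination adds to the risk a term that does not involve $n$. Robust procedures for (1.1) with many controls were proposed in [4]. To our knowledge, the minimax rate in (1.1) with outliers, or with growing $D$ and a rough baseline, has not been determined.

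In this paper we determine it. Assume that $\beta$ is bounded, that $\nu$ has smoothness $s>0$, and that the law of $x$ given $z$ has smoothness $r\in[0,1]$. Put $\alpha=s+r$ and
$$\delta_0=\sqrt{\frac Dn}+\epsilon,\quad \delta_1=\Big(\frac D{n^2}\Big)^{\frac{\alpha}{2\alpha+d}},\quad \delta_2=\Big(\frac\epsilon n\Big)^{\frac\alpha{\alpha+d}},\quad \delta_3=\Big(\frac\epsilon{n\log n}\Big)^{\frac\alpha{\alpha+d}}. \tag{1.2}$$
Under the design conditions of Subsection 2.1, which include a smooth density for $z$ when $s>1$, the minimax rate with adversarial outliers is $\delta_0+\delta_1+\delta_2$. No moment or symmetry condition is placed on $\xi$. We also show the following under the same conditions.

1. The unknown baseline costs nothing in rate exactly when $\delta_0\gtrsim n^{-\alpha/d}$. The larger the linear component, the less smoothness is needed.
2. Outliers and the baseline interact. Even independent outliers force the term $\delta_3$, which can be polynomially larger than both $\epsilon$ and the risk without outliers.
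3. When $r\le s$, protection against outliers can have a polynomial cost on clean data.

Our estimator combines close pairs [10], a projection kernel as in [16], and a minimum distance criterion [5, 7]. The lower bounds use priors under which a single observation is uninformative, as in [17, 19]. The logarithm in $\delta_3$ comes from polynomial approximation in Poisson models, an idea from the estimation of discrete distributions [22, 24]. To turn clusters of outliers into independent outliers, we combine that idea with the tree bound for cumulants in [6, 15].

Section 2 gives the setting and the estimator, and Section 3 states the results. Section 4 contains an illustration and Section 5 a discussion. The exact conditions and all proofs are in the Appendix.

## 2 A robust estimation procedure

### 2.1 The model class and the outliers

Fix $s>0$, $r\in[0,1]$, $d\ge1$ and $L\ge10$. Let $\mathcal P$ be the set of laws of $W=(x,z,Y)$ that satisfy (1.1) and Conditions (C1)–(C4) of Appendix A. In brief:

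- $\beta$ lies in the set $\mathcal B$ of $k$-sparse vectors of norm at most $L$, and $\Pr(|\xi|\le L)\ge1/L$.
- Sparse projections of $x$ have bounded second moments and are not degenerate given $z$.
- In mean square, $\nu$ has smoothness $s$ and the law of $x$ given $z$ has smoothness $r$. For $r=0$ the second requirement is void.
- The density of $z$ is bounded above and below. It has smoothness $s$ if $s>1$.

We consider three mechanisms for the outliers.

- **(A) Adversarial.** A sample of size $n$ is drawn from $P\in\mathcal P$. At most $\epsilon n$ observations are then replaced, in a way that may depend on the whole sample.
- **(H) Huber.** The sample is drawn from $(1-\epsilon)P+\epsilon Q$, with $Q$ arbitrary.
- **(S) Spread.** As in (H), but under $Q$ the variable $z$ has a density bounded by $L$.

Let $\mathcal R_A$, $\mathcal R_H$ and $\mathcal R_S$ be the corresponding values of $\inf_{\widehat\beta}\sup E\|\widehat\beta-\beta\|$. The norm is Euclidean, the supremum is over $\mathcal P$ and the outliers, and estimators may be randomized.

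Throughout, $1\le k\le p$, $D\le n$, $0\le\epsilon\le1/2$ and $n\ge n_0$. The number $n_0$, the constants $c,C$, and those implicit in $\lesssim$ and $\asymp$ depend only on $(s,r,d,L)$.

### 2.2 A robust estimate of $\beta$

Partition $[0,1]^d$ into cubes $A$ of side $h$, where $1/h$ is an integer and
$$\eta:=nh^d\le1.$$
Let $\ell$ be the largest integer smaller than $s$. For $z,z'$ in the same cube, let $K(z,z')$ be the kernel of the orthogonal projection onto polynomials of degree at most $\ell$, under the uniform distribution on that cube. The kernel is bounded uniformly in $h$, and $K\equiv1$ if $s\le1$.

Let $\psi_R(t)=\max\{-R,\min(t,R)\}$ be Huber's function. Let $\chi(t)=R_2\Phi(t/R_2)$, where $\Phi$ is the standard normal distribution function. Write $\mathcal V$ for the set of $2k$-sparse unit vectors. For $v\in\mathcal V$, $R\in[L,R_1]$ and $b\in\mathcal B$, put
$$F_{v,R}(W)=\psi_R(v^\top x),\qquad H_b(W)=\chi(Y-b^\top x).$$
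The constants $R_1$ and $R_2$ are fixed in Lemma 1. At $b=\beta$ these two variables are independent given $z$. We check this on pairs in the same cube, using
$$U_{v,R,b}(W,W')=\tfrac12K(z,z')\{F_{v,R}(W)-F_{v,R}(W')\}\{H_b(W)-H_b(W')\}.$$

A cube with $j$ observations receives a weight $w(j)$. For a tuning parameter $M\ge0$, the weights are defined by
$$\sum_{j\ge0}w(j)\frac{\lambda^j}{j!}=\lambda^2\,\frac{\sin^2\sqrt{M\lambda}}{M\lambda}. \tag{2.1}$$
Thus $w(0)=w(1)=0$. For $M=0$ the right side is $\lambda^2$, and only cubes with exactly two observations are used.

Draw $N$ from the Poisson law with mean $n/2$. If $N>n$, set $\widehat\beta=0$. Otherwise keep the first $N$ observations. Let $N_A$ of them fall in $A$, and let $W_A,W_A'$ be the first two of these. Define
$$T(v,R,b)=\frac4{n\eta}\sum_{A:N_A\ge2}w(N_A)\,U_{v,R,b}(W_A,W_A'),\qquad \widehat\beta\in\operatorname*{argmin}_{b\in\mathcal B}\max_{v,R}|T(v,R,b)|. \tag{2.2}$$
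Any value of $h$ prescribed below is rounded down to the reciprocal of an integer.

## 3 Minimax properties

### 3.1 Adversarial outliers

The first theorem gives the minimax rate.

**Theorem 1.** *Under Conditions* (C1)–(C4),
$$\mathcal R_A\asymp\delta_0+\delta_1+\delta_2.$$
*The estimator* (2.2) *attains this rate with $M=0$ and $h=\min\{n^{-1/d},(\delta_1+\delta_2)^{1/\alpha}\}$. The lower bound holds even if $\xi$ is standard normal, $z$ is uniform, and only responses are replaced.*

The reason is as follows. Pairs at distance $h$ leave a bias of order $h^\alpha$, and there are about $n^2h^d$ of them. These few pairs must determine all the coefficients, and the adversary can spend its whole budget on them. The error is therefore of order
$$h^\alpha+\sqrt{\frac D{n^2h^d}}+\frac{\epsilon}{nh^d},\qquad h\le n^{-1/d}. \tag{3.1}$$
Theorem 1 says that no estimator improves on the best choice of $h$ in (3.1).

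The term $\delta_1$ is a weighted geometric mean of $\sqrt{D/n}$ and $n^{-\alpha/d}$. Likewise, $\delta_2$ is a weighted geometric mean of $\epsilon$ and $n^{-\alpha/d}$. This gives the exact range of the oracle rate.

**Corollary 1.** *Under Conditions* (C1)–(C4), *along any sequence of problems, $\mathcal R_A=O(\delta_0)$ if and only if $n^{-\alpha/d}=O(\delta_0)$. Without outliers, the rate $\sqrt{D/n}$ is attainable if and only if $n^{1-2\alpha/d}=O(D)$.*

### 3.2 Independent outliers

Independent outliers cannot select the close pairs in the sample. If $Q$ is concentrated, however, they can form false pairs among themselves.

**Theorem 2.** *Assume Conditions* (C1)–(C4).

(i) *$\mathcal R_S\asymp\delta_0+\delta_1$.*

(ii) *$\delta_0+\delta_1+\delta_3\lesssim\mathcal R_H\lesssim\delta_0+\delta_1+\delta_2$.*

(iii) *Fix $\gamma>0$. If $D\le n^{1-2\alpha/d-\gamma}$ or $D\ge n^{1-2\alpha/d}$, then*
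$$\mathcal R_H\asymp\delta_0+\delta_1+\delta_3,$$
*where $n_0$ and the constants may also depend on $\gamma$.*

Part (iii) covers every fixed $p$. Independent outliers that form false pairs also form false triples and larger groups. With $M$ of order $\log n$, the alternating weights (2.1) use those groups to cancel most of the effect of the false pairs.

Letting $n\to\infty$ in (ii) shows that the part of the risk due to lack of identifiability is of order $\epsilon$. So in this model the risk under Huber contamination is not in general the sum of that part and the risk without outliers.

### 3.3 The cost of robustness on clean data

Let $\mathcal P_0\subset\mathcal P$ consist of the linear models, those with $\nu\equiv0$.

**Theorem 3.** *Assume Conditions* (C1)–(C4), *$r\le s$ and $\epsilon\le n^{-\alpha/d}$. For any estimator, let $\rho_1$ be its maximal risk over $\mathcal P$ without outliers, and let $\rho_2$ be its maximal risk over $\mathcal P_0$ under mechanism* (A). *Then*
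$$\rho_1+\rho_2\gtrsim\delta_2.$$
*Separately, $\rho_1\lesssim\sqrt{D/n}+\delta_1$ and $\rho_2\lesssim\delta_0$ are attainable.*

Thus $\delta_2$ is unavoidable even when one knows that the data have either a rough baseline or outliers, but not both.

## 4 An illustration

Take $d=4$, $s=1$, $r=0$ and $k=p$. This allows a Lipschitz baseline and imposes no smoothness on the design. Table 1 evaluates the theorems.

**Table 1** Minimax rates for $d=4$ and $\alpha=1$

| $p$ | $\epsilon$ | Linear model | $\mathcal R_S$ | $\mathcal R_H$ | $\mathcal R_A$ |
|---|---|---|---|---|---|
| fixed | $0$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| fixed | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-3/10}(\log n)^{-1/5}$ | $n^{-3/10}$ |
| $n^{1/4}$ | $0$ | $n^{-3/8}$ | $n^{-7/24}$ | $n^{-7/24}$ | $n^{-7/24}$ |
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

In the second row, $\sqrt n$ outliers do not affect the rate of the linear model, but they change the exponent in the partially linear one. In the last row the linear component is large enough for the oracle rate to hold.

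## 5 Discussion

Within the class $\mathcal P$, Theorem 1 answers both questions of [26] at the level of rates. Several matters remain open.

The estimator searches over sparse vectors, and we do not claim that it can be computed in polynomial time when $k$ grows. We do not treat $r>1$, or $s>1$ with a rough design density. The lower bound $\delta_1$ uses covariates that are Gaussian given $z$, with bounded second moments in sparse directions. For large $D$ the rate may be smaller if $x$ itself is uniformly sub-Gaussian. Finally, for $D$ just below $n^{1-2\alpha/d}$ we have determined $\mathcal R_H$ only up to a power of $\log n$.

## References

1. Canonne C L, Hopkins S B, Li J, et al. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In: Proceedings of FOCS, 2023
2. Chen M, Gao C, Ren Z. A general decision theory for Huber's $\epsilon$-contamination model. Electron J Stat, 2016, 10: 3752–3774
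3. Chen M, Gao C, Ren Z. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Statist, 2018, 46: 1932–1960
4. Čížek P, Čížková V. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095, 2026
5. Donoho D L, Liu R C. The "automatic" robustness of minimum distance functionals. Ann Statist, 1988, 16: 552–586
6. Féray V, Méliot P L, Nikeghbali A. Mod-$\phi$ Convergence: Normality Zones and Precise Deviations. Cham: Springer, 2016
7. Gao C. Robust regression via multivariate regression depth. Bernoulli, 2020, 26: 1139–1170
8. Gu Y. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026
9. Han F, Ren Z, Zhu Y. Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930, 2017
10. Honoré B E, Powell J L. Pairwise difference estimators for nonlinear models. In: Identification and Inference for Econometric Models. Cambridge: Cambridge University Press, 2005, 520–553
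11. Hu H, Simchi-Levi D. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026
12. Huber P J. Robust estimation of a location parameter. Ann Math Statist, 1964, 35: 73–101
13. Li Y, Neykov M. Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026
14. Müller P, van de Geer S. The partial linear model in high dimensions. Scand J Stat, 2015, 42: 580–608
15. Penrose O. Convergence of fugacity expansions for classical systems. In: Statistical Mechanics: Foundations and Applications. New York: Benjamin, 1967, 101–109
16. Robins J, Li L, Tchetgen E, et al. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. Beachwood: IMS, 2008, 335–421
17. Robins J, Tchetgen Tchetgen E, Li L, et al. Semiparametric minimax rates. Electron J Stat, 2009, 3: 1305–1321
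18. Robinson P M. Root-$N$-consistent semiparametric regression. Econometrica, 1988, 56: 931–954
19. Shen Y, Gao C, Witten D, et al. Optimal estimation of variance in nonparametric regression with random design. Ann Statist, 2020, 48: 3589–3618
20. Speckman P. Kernel smoothing in partial linear models. J Roy Statist Soc Ser B, 1988, 50: 413–436
21. Tsybakov A B. Introduction to Nonparametric Estimation. New York: Springer, 2009
22. Valiant G, Valiant P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In: Proceedings of STOC, 2011, 685–694
23. van der Vaart A W, Wellner J A. Weak Convergence and Empirical Processes. New York: Springer, 1996
24. Wu Y, Yang P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans Inform Theory, 2016, 62: 3702–3720
25. Yu Z, Levine M, Cheng G. Minimax optimal estimation in partially linear additive models under high dimension. Bernoulli, 2019, 25: 1289–1325
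26. Zhu L P, Li R Z, Cui H J. Robust estimation for partially linear models with large-dimensional covariates. Sci China Math, 2013, 56: 2069–2088

## Appendix Proofs of theorems

### Appendix A Regularity conditions

For $0\le\rho\le1$ and a function $u$ on the cube, put
$$|u|_\rho=\sup_{t\ne0}\|t\|^{-\rho}\Big[\int\{u(z+t)-u(z)\}^2dz\Big]^{1/2},$$
where the integral is over those $z$ for which $z$ and $z+t$ lie in the cube.

Let $\mathcal N^s(L)$ be the Nikol'skii-type class of functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives $u$ of order $\ell$ satisfy $|u|_{s-\ell}\le L$. When $\ell\ge1$ the derivatives are assumed continuous. This class contains the Hölder ball of order $s$ and radius $L$.

**(C1)** $\beta\in\mathcal B$, the error $\xi$ is independent of $(x,z)$, and $\Pr(|\xi|\le L)\ge1/L$.

**(C2)** For all $v\in\mathcal V$, $E(v^\top x)^2\le L$ and $E\operatorname{var}\{\psi_L(v^\top x)|z\}\ge1/L$.

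**(C3)** $\nu\in\mathcal N^s(L)$. If $r>0$, then $\big|E\{f(v^\top x)|z=\cdot\}\big|_r\le L$ for all $v\in\mathcal V$ and all 1-Lipschitz $f$.

**(C4)** The density $g$ of $z$ satisfies $1/L\le g\le L$. If $s>1$, then $g\in\mathcal N^s(L)$.

The second part of (C2) is a truncated form of the usual eigenvalue condition on $\operatorname{var}\{x-E(x|z)\}$. If $x-E(x|z)$ is independent of $z$, the second part of (C3) reduces to $|v^\top E(x|z=\cdot)|_r\le L$.

### Appendix B Proofs of the upper bounds

Let $\pi_A=P(z\in A)$, so that $h^d/L\le\pi_A\le Lh^d$. Let $\Pi$ be the orthogonal projection of $L^2([0,1]^d)$ onto piecewise polynomials of degree at most $\ell$, and let $\Pi^\perp=I-\Pi$. The substitution $t=z'-z$ gives
$$h^{-d}\sum_A\iint_{A\times A}\{u(z)-u(z')\}^2dz\,dz'\le C|u|_\rho^2h^{2\rho}. \tag{B.1}$$
The left side is twice the squared $L^2$ distance between $u$ and its cube averages. Consequently,
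$$\|\Pi^\perp u\|_2\le C|u|_\rho h^\rho,\qquad \|\Pi^\perp f\|_2\le CL'h^s\quad\text{for }f\in\mathcal N^s(L'). \tag{B.2}$$
For the second bound, take on each cube the polynomial whose derivatives up to order $\ell$ have the same averages as those of $f$. Then apply Poincaré's inequality $\ell$ times and use (B.1).

By the product and chain rules, the classes $\mathcal N^s$ are preserved, with a larger radius, under products and under composition with a function having bounded derivatives of all orders.

Let $\omega$ be a function with constant value $\omega_A\in[0,1]$ on each cube. For independent $W,W'\sim P$, write $F'=F(W')$ and $H'=H(W')$, and define
$$B_\omega(F,H)=\frac1{2h^d}\sum_A\omega_AE\big[K(z,z')(F-F')(H-H')\mathbf 1(z,z'\in A)\big].$$
Since $K$ is bounded and $\pi_A\le Lh^d$,
$$|B_\omega(F,H)|\le C_1\|F\|_\infty E|H|. \tag{B.3}$$
Put $\bar F=E(F|z)$. Expanding the product gives $B_\omega(F,H)=\int\omega\{g\,\overline{FH}\,\Pi g-g\bar F\,\Pi(g\bar H)\}$. Equivalently,
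$$B_\omega(F,H)=\int\omega\,g\,(\Pi g)\operatorname{cov}(F,H|z)+\int\omega\big\{\Pi^\perp(g\bar F)\,\Pi^\perp(g\bar H)-\Pi^\perp(g\bar F\bar H)\,\Pi^\perp g\big\}. \tag{B.4}$$

**Lemma 1.** *One can choose $R_1$ and $R_2$, depending only on $(s,d,L)$, so that the following holds for every $P\in\mathcal P$, all small $h$, and $e^{-L}/8\le\omega\le1$.*

(i) *For all $(v,R)$, $|B_\omega(F_{v,R},H_\beta)|\le Ch^\alpha$. This quantity is zero if $\nu\equiv0$.*

(ii) *For each $b\in\mathcal B$ there is $(v,R)$ such that $B_\omega(F_{v,R},H_b-H_\beta)\ge c\|b-\beta\|$.*

*Proof.* Let $G(u)=E\chi(u+\xi)$ and take $R_2\ge2L$. All derivatives of $G$ are bounded. Moreover $0\le G'\le1$, $|G''|\le1/R_2$, and (C1) gives $G'\ge1/(5L)$ on $[-L,L]$.

(i) Write $F=F_{v,R}$ and $H=H_\beta$. Then $\operatorname{cov}(F,H|z)=0$, $\bar H=G(\nu)$ and $|\bar F|_r\le C$. Hence
$$E\{(F-F')(H-H')|z,z'\}=(\bar F-\bar F')(\bar H-\bar H'),$$
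which vanishes if $\nu\equiv0$.

If $s\le1$, the bound follows from the Cauchy–Schwarz inequality and (B.1). If $s>1$, then $g$ and $g\bar H$ belong to $\mathcal N^s(C)$, while $|g\bar F|_r$ and $|g\bar F\bar H|_r$ are bounded. The bound then follows from (B.2) and (B.4).

(ii) Write $\beta-b=\tau v$ with $v\in\mathcal V$ and $0<\tau\le2L$, and put $t=v^\top x$. Since $\int_0^\infty E\{|t|\mathbf 1(|t|>R)\}dR=Et^2\le L$, some $R\in[L,R_1]$ satisfies
$$R\,E\{|t|\mathbf 1(|t|>R)\}\le L/\log(R_1/L).$$
Let $F=\psi_R(t)$. Let $\mu$ be the function equal on each cube to the average of $G'(\nu)$ over that cube, so that $1/(5L)\le\mu\le1$.

We first show that, for small $h$,
$$B_\omega(F,\mu F)=B_{\omega\mu}(F,F)\ge c_2, \tag{B.5}$$
where $c_2>0$ does not depend on $R_1$ or $R_2$. Note that $E\operatorname{var}(F|z)\ge1/L$, because $\psi_L(t)$ is a 1-Lipschitz function of $F$.

If $s\le1$, then
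$$B_{\omega\mu}(F,F)=\sum_A\omega_A\mu_Ah^{-d}\pi_A^2\operatorname{var}(F|z\in A)\ge cE\operatorname{var}(F|z).$$
If $s>1$, then $g$ is Lipschitz, so $\Pi g\ge1/(2L)$ for small $h$. In (B.4) the first integral is then at least $cE\operatorname{var}(F|z)$, and the second is at least $-CR_1^2h^s$. This proves (B.5).

In $B_\omega(F,H_b-H_\beta)$ we may replace $H_b-H_\beta$ by its conditional mean given $(x,z)$, namely $\Gamma=G(\nu+\tau t)-G(\nu)$. Taylor's formula gives
$$|\Gamma-\tau\mu F|\le\tau^2t^2/R_2+\tau|t|\mathbf 1(|t|>R)+\tau R\,|G'(\nu)-\mu|.$$
By (B.1), (B.3) and (B.5),
$$B_\omega(F,\Gamma)\ge\tau\Big[c_2-C_1\Big\{\frac{2L^2R_1}{R_2}+\frac L{\log(R_1/L)}+CR_1^2h^{\min(s,1)}\Big\}\Big].$$
Choose $R_1$ large, then $R_2$ large, and then $h$ small. The bracket is then at least $c_2/2$. $\square$

Since $h\le n^{-1/d}$, the lemma applies for $n\ge n_0$. Put $Z=\sup_{v,R,b}|T(v,R,b)-B_\omega(F_{v,R},H_b)|$. Comparing the criterion (2.2) at $\widehat\beta$ and at $\beta$ gives
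$$\|\widehat\beta-\beta\|\le C(h^\alpha+Z)\quad\text{on }\{N\le n\}. \tag{B.6}$$
The term $h^\alpha$ is absent if $\nu\equiv0$.

The event $N>n$ has exponentially small probability and the loss is bounded, so this event is negligible. In bounding $EZ$ we extend the independent sample indefinitely. Its first $N$ members then form a Poisson process.

**Lemma 2.** *If the retained observations form a Poisson process, then*
$$E\sup_{v,R,b}|T-ET|\le\frac{C\sqrt{DV}}{n\eta},\qquad V=\sum_AEw(N_A)^2.$$

*Proof.* The cubes are independent, so we may symmetrize with independent signs $\sigma_A$. Up to additive constants, $\psi_R$ and $\chi$ are integrals of indicators of half-lines against measures of bounded mass. It therefore suffices to bound
$$E\sup_S\Big|\sum_A\sigma_Aw(N_A)K(z_A,z_A')\mathbf 1\{(W_A,W_A')\in S\}\Big|,$$
where $S$ ranges over intersections of two half-spaces, each involving at most $2k+1$ coordinates.

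Sauer's lemma and a count of the supports show that this class has VC dimension at most $CD$. Apply the uniform entropy bound for VC classes and Dudley's inequality [23, Theorem 2.6.4 and Corollary 2.2.8], with the measure on cubes proportional to the squared coefficients. Given the data, the expectation is at most $C\{D\sum_Aw(N_A)^2\}^{1/2}$. Jensen's inequality finishes the proof. $\square$

By (2.1), if $N_A$ is Poisson with mean $\lambda$, then
$$Ew(N_A)=\lambda^2\kappa(\lambda),\qquad\kappa(\lambda)=e^{-\lambda}\,\frac{\sin^2\sqrt{M\lambda}}{M\lambda}.$$
We have $0\le\kappa\le1$, $|\kappa'|\le C(1+M)$, and $\lambda\kappa(\lambda)\le1/M$ if $M>0$.

*Upper bounds in Theorems* 1, 2(ii) *and* 3. Take $M=0$. For the clean sample, $ET=B_\omega(F_{v,R},H_b)$ with $\omega_A=\exp(-n\pi_A/2)$, and $V\le Cn\eta$. Replacing one observation affects at most two cubes, so it changes $T$ by at most $C/(n\eta)$. Hence
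$$EZ\lesssim\sqrt{D/(n\eta)}+\epsilon/\eta,$$
and (B.6) gives the bound (3.1). The same argument applies under (H), where the expected number of replaced observations is $\epsilon n$.

If $h\asymp(\delta_1+\delta_2)^{1/\alpha}$, the last two terms of (3.1) are $O(\delta_1)$ and $O(\delta_2)$. If $h\asymp n^{-1/d}$, they are $O(\delta_0)$. In both cases the prescribed $h$ satisfies $h^\alpha\le\delta_1+\delta_2$. On $\mathcal P_0$ the term $h^\alpha$ is absent, and $h=n^{-1/d}$ gives the rate $\delta_0$. $\square$

*Upper bounds in Theorem* 2(i) *and* (iii). Under (H), the mean of $N_A$ is $\lambda_A=\lambda_A^0+\lambda_A^1$, where
$$\lambda_A^0=(1-\epsilon)n\pi_A/2,\qquad\lambda_A^1=\epsilon nQ(z\in A)/2.$$
Let $u_A$ be the mean of $U_{v,R,b}$ for a clean pair in $A$. Since $U$ is bounded,
$$E\{w(N_A)U(W_A,W_A')\}=\kappa(\lambda_A)\{(\lambda_A^0)^2u_A+O(\lambda_A\lambda_A^1)\}.$$
Take $\omega_A=(1-\epsilon)^2\kappa(\lambda_A^0)$. This satisfies the condition of Lemma 1 when $LM\eta\le1$. Using the bound on $\kappa'$, we obtain
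$$\sup_{v,R,b}|ET-B_\omega(F_{v,R},H_b)|\le\frac C{n\eta}\sum_A\lambda_A^1\{\lambda_A\kappa(\lambda_A)+(1+M)\eta^2\}. \tag{B.7}$$

Under (S), take $M=0$. Then $\lambda_A\le C\eta$, so (B.7) is $O(\epsilon)$ and $V\le Cn\eta$. The choice $h=\min(n^{-1/d},\delta_1^{1/\alpha})$ proves the upper bound in (i).

For (iii), suppose first that $D\ge n^{1-2\alpha/d}$. Then $\delta_2\le\epsilon+n^{-\alpha/d}\le\delta_0$, and (ii) suffices.

Now suppose that $D\le n^{1-2\alpha/d-\gamma}$. Then $\delta_1\le n^{-\alpha/d}$ and $\sqrt{D/n}\le n^{-\gamma d/(4\alpha+2d)}\delta_1$. We can therefore take $M=c_*\log n$, with $c_*$ so small that, for large $n$,
$$Me^{4M}\sqrt{D/n}\le\delta_1,\qquad Me^{8M}\delta_1\le1. \tag{B.8}$$
Let $h=\min\{(LMn)^{-1/d},(\delta_1+\delta_3)^{1/\alpha}\}$. Considering the two possible values of $h$ gives
$$h^\alpha\le\delta_1+\delta_3,\qquad\sqrt{D/(n\eta)}\lesssim\delta_1,\qquad\epsilon/(M\eta)\lesssim\epsilon+\delta_3. \tag{B.9}$$
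The right side of (B.7) is $O\{\epsilon/(M\eta)\}$, so it remains to bound $V$.

Expanding (2.1) gives, for $j\ge2$,
$$|w(j)|=\frac{2\,j!\,(4M)^{j-2}}{(2j-2)!}\le\frac{2(4M)^{j-2}}{(j-2)!}\le2e^{4M}.$$
Thus $Ew(N_A)^2\le4e^{8M}\min(\lambda_A,\lambda_A^2)$ always, and $Ew(N_A)^2\le C\lambda_A^2$ if $\lambda_A\le M^{-2}$.

The cubes with $\lambda_A^1\ge\lambda_A^0$ contribute at most $Ce^{8M}\epsilon n$ to $V$. The others have $\lambda_A\le L\eta$. They contribute at most $Cn\eta$ if $L\eta\le M^{-2}$, and at most $Ce^{8M}n\eta$ otherwise. Therefore
$$\frac{\sqrt{DV}}{n\eta}\lesssim\sqrt{\frac D{n\eta}}+Me^{4M}\sqrt{\frac Dn}+e^{4M}\sqrt{\frac D{n\eta}\cdot\frac\epsilon\eta}.$$
The last term is at most $\epsilon/(M\eta)+Me^{8M}D/(n\eta)$. Now (B.6), (B.8) and (B.9) give the upper bound in (iii). $\square$

### Appendix C Proofs of the lower bounds in Theorems 1, 2(i) and 3

It suffices to prove the lower bound for each term separately. We use two standard facts.

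First, by the Gilbert–Varshamov argument, there is a set $\Theta$ of at least two $k$-sparse unit vectors with mutual distances at least $c$ and $\log|\Theta|\ge cD$. Second, if laws indexed by $\Theta$ have all Kullback–Leibler divergences below a small enough multiple of $\log|\Theta|$, then every test has maximal error probability at least $c$ [21, Theorems 2.2 and 2.5].

We also use a coupling argument. Suppose that two laws of the sample can be coupled so that the expected number of differing observations is at most $\epsilon n/4$. By Markov's inequality, the adversary can then turn the first sample into the second with probability at least $3/4$. The two error probabilities of any test then sum to at least $3/4$.

*The term $\delta_0$.* Let $\nu\equiv0$, and let $x\sim N(0,I_p)$, $\xi\sim N(0,1)$ and a uniform $z$ be independent. The divergence between two samples is $n\|\beta-\beta'\|^2/2$. Taking $\beta\in c\sqrt{D/n}\,\Theta$ gives the bound $\sqrt{D/n}$.

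Let $\theta_1$ be the first coordinate vector. For $\beta=\pm\epsilon\theta_1/4$, the two laws of $(x,Y)$ have the same $x$-marginal and total variation distance at most $\epsilon/4$. The coupling argument gives the bound $\epsilon$ under (A), with only responses replaced.

Two laws at distance at most $\epsilon/(1-\epsilon)$ have intersecting Huber neighborhoods [3, proof of Theorem 5.1]. Keeping $z$ independent and uniform, we obtain the same bound under (S) and (H).

*A Gaussian prior.* Let $h\le n^{-1/d}$. Choose a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{i\in\mathbb Z^d}\varphi^2(\cdot-i)=1$. Put
$$\zeta(z)=\sum_i\zeta_i\,\varphi(z/h-i),$$
where the $\zeta_i\sim N(0,I_p)$ are independent. The sum is over the $J\asymp h^{-d}$ indices that matter on the cube. For a small constant $c_0$, let
$$a_1=c_0h^r,\qquad a_2=c_0h^s,\qquad\delta=a_1a_2=c_0^2h^\alpha.$$
For a $k$-sparse unit vector $\theta$, let $P_{\theta,\zeta}$ be the law under which $z$ is uniform and
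$$x=a_1\zeta(z)+\sqrt{1-a_1^2}\,u,\qquad Y=\delta\theta^\top x-a_2\theta^\top\zeta(z)+\xi.$$
Here $z$, $u\sim N(0,I_p)$ and $\xi\sim N(0,1)$ are independent. Thus $\beta=\delta\theta$ and $\nu=-a_2\theta^\top\zeta$.

**Lemma 3.** *For small $c_0$, $P_{\theta,\zeta}\in\mathcal P$ with probability tending to one, uniformly in $\theta$ and $h\le n^{-1/d}$.*

*Proof.* We have $D\le n\lesssim J$. The usual bound on the norm of a Gaussian matrix and a union bound over supports give, with probability tending to one,
$$\sup_{v\in\mathcal V}\sum_i(v^\top\zeta_i)^2\le CJ,\qquad\max_i|\theta^\top\zeta_i|\le C\sqrt{\log J}.$$
The supports of the bumps have bounded overlap. Hence, for $j\le\ell+1$, every derivative of order $j$ of $v^\top\zeta$ has $L^2(\mathbb R^d)$ norm at most $Ch^{-j}$. For $j\le\ell$, its increment under a shift $t$ therefore has norm at most $Ch^{-j}\min(1,\|t\|/h)$.

It follows that $|a_1v^\top\zeta|_r\le Cc_0$, and that the derivatives of order $\ell$ of $\nu$ have seminorm $|\cdot|_{s-\ell}$ at most $Cc_0$. The derivatives of $\nu$ up to order $\ell$ are uniformly $O(h^{s-\ell}\sqrt{\log J})=o(1)$. This gives (C3).

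Also $\int(a_1v^\top\zeta)^2\le Cc_0^2$. For small $c_0$ we get $E(v^\top x)^2\le2$, and $|a_1v^\top\zeta|\le1$ on at least half of the cube. On that half, $\operatorname{var}\{\psi_L(v^\top x)|z\}\ge1/2$. This gives (C2). Conditions (C1) and (C4) are immediate. $\square$

By Lemma 3, a constant lower bound on testing errors between the mixtures over $\zeta$ yields a lower bound of order $\delta$ on the minimax risk.

Fix locations $z_1,\dots,z_j$. Join two indices when their locations are at sup-norm distance less than $2h$, and call the result the proximity graph. Let $I+\Omega$ be the correlation matrix of one coordinate of $\zeta$ at these locations. The matrix $\Omega$ has zero diagonal, has entries bounded by one, and is supported on the edges of the graph.

Let $p^\theta$ be the law of the $j$ observations given these locations, averaged over $\zeta$. It is Gaussian, and it factorizes over the connected components of the graph.

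**Lemma 4.** *The law of the covariates under $p^\theta$ does not depend on $\theta$, and*
$$\mathrm{KL}(p^\theta,p^{\theta'})\le2\delta^2\|\Omega\|_F^2,\qquad\mathrm{TV}(p^\theta,p^{\theta'})\le\delta\sqrt{j(j-1)}.$$

*Proof.* Let $X$ be the $j\times p$ covariate matrix and $\mathbf Y$ the response vector. The columns of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=I+a_1^2\Omega\succeq(1-a_1^2)I$. Further,
$$\operatorname{cov}(\mathbf Y,X\theta)=\delta\Sigma-a_1a_2(I+\Omega)=-\delta(1-a_1^2)\Omega, \tag{C.1}$$
and $(\mathbf Y,X\theta)$ is independent of $X(I-\theta\theta^\top)$.

So, given $X$, the vector $\mathbf Y$ is Gaussian with mean $-\delta(1-a_1^2)\Omega\Sigma^{-1}X\theta$. Its covariance does not depend on $\theta$, and it dominates $I$ because of the errors. Therefore
$$\mathrm{KL}(p^\theta,p^{\theta'})\le\tfrac12\delta^2(1-a_1^2)^2\|\theta-\theta'\|^2\operatorname{tr}(\Omega^2\Sigma^{-1})\le2\delta^2\|\Omega\|_F^2.$$
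Pinsker's inequality gives the second claim. $\square$

*The term $\delta_1$.* We may assume $D\le n^{1-2\alpha/d}$, since otherwise $\delta_1\le\delta_0$. Take $h=c_1\delta_1^{1/\alpha}\le n^{-1/d}$. For $n$ uniform locations, $E\|\Omega\|_F^2\le n^2(4h)^d$. The divergences between the mixtures indexed by $\Theta$ are thus at most
$$Cn^2h^{2\alpha+d}=Cc_1^{2\alpha+d}D.$$
For small $c_1$ this gives the lower bound $c\delta_1$. No outliers are used, so the bound holds under all three mechanisms.

*The term $\delta_2$.* We may assume $0<\epsilon\le n^{-\alpha/d}$, since otherwise $\delta_2\le\epsilon$. Take $\theta=\pm\theta_1$ and $h=c_1\delta_2^{1/\alpha}$, so that $\eta\le c_1^d$.

Give the two samples the same covariates, and couple their responses maximally within each component of the proximity graph. By Lemma 4, a component of size $j$ contributes at most
$$j\delta\sqrt{j(j-1)}\le2\delta j(j-1)$$
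differing responses on average.

The sum of $j(j-1)$ over components is the number of ordered connected pairs. Counting paths, its expectation is at most $n\sum_{l\ge1}(4^d\eta)^l\le Cn\eta$. So the expected number of differences is at most
$$C\delta n\eta\le Cc_1^{\alpha+d}\epsilon n\le\epsilon n/4$$
for small $c_1$. The coupling argument completes the proofs of Theorems 1 and 2(i). $\square$

*Lower bound in Theorem* 3. Keep the last choice of $h$. Compare $p^{\theta_1}$ with the linear model that has the same covariates, $\beta=0$, $\nu\equiv0$, and centered normal errors of variance $\sigma^2=1+a_2^2-\delta^2$. Under $p^{\theta_1}$,
$$\operatorname{var}(\mathbf Y)=\sigma^2I+a_2^2(1-a_1^2)^2\Omega.$$
Since $r\le s$, we have $a_2^2\le\delta$. Together with (C.1), this shows that the two covariance matrices of $(X\theta_1,\mathbf Y)$ differ by at most $C\delta\|\Omega\|_F$ in Frobenius norm.

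The covariance matrix of the linear model dominates $I/2$. Hence the total variation distance on a component of size $j$ is at most $C\delta\sqrt{j(j-1)}$. This follows from Pinsker's inequality when the right side is small, and is trivial otherwise.

The preceding coupling now applies. With probability at least $3/4$, the adversary turns a sample from the linear model into a clean sample from the mixture with $\beta=\delta\theta_1$. Thus $\rho_1+\rho_2\gtrsim\delta\asymp\delta_2$. $\square$

### Appendix D Proof of the lower bound in Theorem 2(ii)

Appendix C gives the terms $\delta_0$ and $\delta_1$. A lower bound for adaptive outliers need not hold for independent ones (see [1] for separations in testing), so $\delta_3$ needs its own construction.

We may assume $0<\epsilon\le\delta_3$. Use the prior of Appendix C with $\theta=\pm\theta_1$ and $h=c_1\delta_3^{1/\alpha}$, and put $m=\lceil3\log n\rceil$. Then
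$$\eta m\le Cc_1^d\,\epsilon/\delta_3\le Cc_1^d,\qquad\delta\eta m\le Cc_1^{\alpha+d}\epsilon. \tag{D.1}$$

We work with finite signed measures on finite multisets of observations. With the total variation norm, and the convolution $*$ induced by union of multisets, they form a commutative Banach algebra. Its unit $\mathbb 1$ is the point mass at the empty set.

A finite intensity $q$ of total mass $|q|$ is regarded as a measure on singletons. The Poisson process with this intensity has law $\mathrm{Poi}(q)=\exp(q-|q|\mathbb 1)$. We write $[W]$ for the point mass at the singleton $\{W\}$.

*Step* 1: *a cluster expansion.* Let $\mathbb P_\pm=E_\zeta\,\mathrm{Poi}(2nP_{\pm\theta_1,\zeta})$. We claim that
$$\mathbb P_+=\mathbb P_-*\exp(\Delta),\qquad\Delta=\sum_{j\ge2}\Delta_j,\qquad\|\Delta_j\|\le\delta n(C\eta)^{j-1}, \tag{D.2}$$
where $\Delta_j$ has total mass zero and is supported on multisets of size $j$.

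Fix $z_1,\dots,z_j$, with proximity graph $\mathcal G$. Let $p_B^\pm$ be the marginal of $p^{\pm\theta_1}$ on an index set $B$. The joint cumulant is
$$\mathfrak c_j^\pm=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}p_B^\pm,$$
where $\pi$ ranges over the partitions of $\{1,\dots,j\}$.

Following [6], split every block into its connected components and collect terms. This gives $\mathfrak c_j^\pm=\sum_\pi c_\pi\bigotimes_{B\in\pi}p_B^\pm$, where $\pi$ now ranges over partitions into connected sets. The coefficient $c_\pi$ is the sum of $(-1)^{i-1}(i-1)!$ over all $i$ and all partitions of the quotient graph $\mathcal G/\pi$ into $i$ independent sets. It is thus the linear coefficient of the chromatic polynomial of $\mathcal G/\pi$.

Penrose's inequality [15] states that, for any finite graph, this coefficient is bounded in absolute value by the number of spanning trees. A spanning tree of $\mathcal G/\pi$, together with a spanning tree of each block, yields a spanning tree of $\mathcal G$ with a marked subset of edges. The marked tree determines both $\pi$ and the tree of $\mathcal G/\pi$. Hence
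$$\sum_\pi|c_\pi|\le2^{j-1}\,\#\{\text{spanning trees of }\mathcal G\}.$$
By Cayley's formula, the integral of the number of spanning trees over the locations is at most $j^{j-2}(4h)^{d(j-1)}$.

Let $\mathcal K_j^\pm$ be the image of $\{(2n)^j/j!\}\int\mathfrak c_j^\pm\,dz_1\cdots dz_j$ on multisets. The preceding bounds give $\|\mathcal K_j^\pm\|\le n(C\eta)^{j-1}$ for $j\ge2$, which is summable for small $c_1$. The moment–cumulant formula, applied separately to each size of multiset, yields
$$\mathbb P_\pm=\exp\Big(-2n\mathbb 1+\sum_{j\ge1}\mathcal K_j^\pm\Big).$$
By Lemma 4, $\mathcal K_1^+=\mathcal K_1^-$ and $\|\bigotimes_Bp_B^+-\bigotimes_Bp_B^-\|\le2\delta j$ for each $\pi$. The coefficients $c_\pi$ are the same for both signs. So $\Delta_j=\mathcal K_j^+-\mathcal K_j^-$ satisfies (D.2).

*Step* 2: *one point as a signed mixture of Poisson laws.* We construct a signed measure $\sigma$ on $[0,m/20]$, of total mass one, such that for every $W$,
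$$\|\sigma\|\le Cm,\qquad\int\lambda\,|\sigma|(d\lambda)\le C,\qquad\Big\|\int\mathrm{Poi}(\lambda[W])\,\sigma(d\lambda)-[W]\Big\|\le n^{-2}. \tag{D.3}$$

Let $f$ be a polynomial of degree at most $m$ with $|f(\lambda)|\le\lambda+1/m$ on $[0,m/20]$. The polynomial $\{f(\lambda)-f(0)\}/\lambda$ is bounded by 3 on $[1/m,m/20]$. By the extremal property of the Chebyshev polynomial $T_m$,
$$|f'(0)|\le3T_m\{1+O(m^{-2})\}\le C.$$
The Hahn–Banach and Riesz theorems therefore give a measure $\sigma$ with $\int(\lambda+1/m)\,d|\sigma|\le C$ such that $\int f\,d\sigma=f(0)+f'(0)$ for all polynomials of degree at most $m$.

Now integrate the series $\mathrm{Poi}(\lambda[W])=\sum_i\lambda^i([W]-\mathbb 1)^{*i}/i!$ against $\sigma$. The terms with $i\le m$ sum to $[W]$. For large $n$, the others have total norm at most
$$Cm\sum_{i>m}(m/10)^i/i!\le Cme^{-m}\le n^{-2}.$$
This proves (D.3).

*Step* 3: *the contamination.* Let $\Lambda$ be the image of $\sum_{j\ge2}\Delta_j\otimes\sigma^{\otimes j}$ under
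$$(\{W_1,\dots,W_j\},\lambda_1,\dots,\lambda_j)\mapsto q=\sum_l\lambda_l[W_l].$$
For small $c_1$, (D.1)–(D.3) show that $\Lambda$ is a finite signed measure on intensities, with total mass zero. They also give
$$\int|q|\,|\Lambda|(dq)\le\sum_{j\ge2}\|\Delta_j\|\,Cj(Cm)^{j-1}\le C\delta n\eta m\le\epsilon n/10. \tag{D.4}$$

The point mass at $\{W_1,\dots,W_j\}$ equals $[W_1]*\cdots*[W_j]$. Replacing each factor by its approximation in (D.3) changes the product by at most $(1+n^{-2})^j-1\le2^jn^{-2}$ in norm. Thus
$$\Big\|\Delta-\int\mathrm{Poi}(q)\,\Lambda(dq)\Big\|\le n^{-2}\sum_{j\ge2}2^j\|\Delta_j\|\le C/n. \tag{D.5}$$

Let $\Lambda=\Lambda^+-\Lambda^-$ be the Jordan decomposition. Let $q_\pm$ be the sum of the points of a Poisson process with intensity $\Lambda^\mp$, independent of $\zeta$. Then
$$\mathbb A_\pm:=E\,\mathrm{Poi}(q_\pm)=\exp\Big[\int\{\mathrm{Poi}(q)-\mathbb 1\}\,\Lambda^\mp(dq)\Big].$$
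Since $\Lambda$ has total mass zero, (D.2) gives
$$\mathbb P_+*\mathbb A_+=\mathbb P_-*\mathbb A_-*\exp\Big\{\Delta-\int\mathrm{Poi}(q)\,\Lambda(dq)\Big\}.$$
By (D.5), the probability laws $\mathbb P_+*\mathbb A_+$ and $\mathbb P_-*\mathbb A_-$ are at total variation distance $O(1/n)$.

*Step* 4: *conclusion.* The law $\mathbb P_\pm*\mathbb A_\pm$ is that of a Poisson process with random intensity $2nP_{\pm\theta_1,\zeta}+q_\pm$. By Lemma 3, (D.4) and Markov's inequality, with probability at least $0.9$ we have $P_{\pm\theta_1,\zeta}\in\mathcal P$ and $|q_\pm|\le2\epsilon n$.

On this event the normalized intensity is a Huber mixture with contamination fraction at most $\epsilon$. It is therefore admissible under (H), because part of $P$ may be included in $Q$.

The process has at least $n$ points with probability $1-o(1)$. Given the intensity, $n$ of these points chosen at random form an independent sample from the normalized intensity.

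Suppose that some estimator had risk at most $\delta/10$ under (H). Apply it to these $n$ points and use the sign of its first coordinate as a test. This test would distinguish $\mathbb P_+*\mathbb A_+$ from $\mathbb P_-*\mathbb A_-$ with both error probabilities at most $0.2+o(1)$, contradicting Step 3. Hence $\mathcal R_H\gtrsim\delta\asymp\delta_3$, which completes the proof of Theorem 2. $\square$
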